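\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\cL{\mathcal{L}}
\def\cp{\operatorname{cap}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Explicit Totally Real Instances in Multi-Degree Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rose counted the complex critical points of a generic equality constrained polynomial optimization problem with given multi-degrees, and asked for an instance whose critical points are easy to compute. We give such an instance by a closed formula, for an objective of any positive multi-degree in $n$ variables and up to $n$ constraints of arbitrary multi-degrees. It has the generic number of critical points and all of them are real, so Rose's bound cannot be lowered over the real numbers. Each critical point is computed by a contraction that starts at an explicit integer vector. The same formula gives a homotopy that solves almost every instance with one path per critical point.
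\end{abstract}

\maketitle

\section{Introduction}

Let $0\le m\le n$. We are concerned with problems of the form
\begin{equation}\label{eq:problem}
\min_{x\in\R^n} f_0(x)\qquad\text{subject to}\qquad f_1(x)=\dots=f_m(x)=0 .
\end{equation}
The variables $x_1,\dots,x_n$ are divided into $k$ consecutive groups $X_1,\dots,X_k$ of sizes $n_1,\dots,n_k\ge1$, and $f_j$ has degree at most $d_{j,i}$ in $X_i$. We assume throughout that the multi-degree of the objective is positive, that is, $d_{0,i}\ge1$ for all $i$. The multi-degrees of the constraints may have zero entries. Put $D_j=\sum_i d_{j,i}Y_i$ and let
\begin{equation}\label{eq:N}
N=[Y_1^{n_1}\cdots Y_k^{n_k}]\ \frac{\prod_{i=1}^k(1-Y_i)^{n_i}}{1-D_0}\ \prod_{j=1}^m\frac{D_j}{1-D_j},
\end{equation}
where the brackets extract a coefficient. Rose \cite[Theorem 3.4]{Rose} showed that a generic instance with positive multi-degrees has $N$ complex critical points.\footnote{We normalize the sign as in \cite[Example 3.5]{Rose}. The expression printed in the theorem differs by $(-1)^m$.} The case $k=1$ is due to Nie and Ranestad \cite{NR}.

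Only real critical points can be minimizers, and the instance solved in \cite[Example 4.1]{Rose} has just $22$ real critical points out of $208$. One may therefore hope for a smaller bound over $\R$. Rose also closes his paper by asking, for given multi-degrees, for an instance whose critical points are all easy to compute. One construction settles both matters. Let $d=\max d_{j,i}$, read the exponents of a monomial as digits in base $d+1$, and set
\begin{equation}\label{eq:instance}
f_j=\sum_{\alpha}c_{j,\alpha}\,t^{\rho(j;\alpha)^2}x^\alpha,
\qquad
\rho(j;\alpha)=j(d+1)^n+\sum_{r=1}^n\alpha_r(d+1)^{n-r}.
\end{equation}
The sum runs over all monomials allowed in $f_j$. We prove that for any signs $c_{j,\alpha}=\pm1$ and any $0<t\le\frac14(d+1)^{-4n}$ this instance has exactly $N$ critical points, all real and nondegenerate. We also locate them and determine their Morse indices.

\begin{example}[$n=k=2$, $m=1$]\label{ex:small}
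For two polynomials of bidegree $(1,1)$ and positive signs we get
\[
f_0=1+tx_2+t^4x_1+t^9x_1x_2,\qquad f_1=t^{16}+t^{25}x_2+t^{36}x_1+t^{49}x_1x_2 .
\]
Here $N=2$. To leading order in $t$, the critical points are a local maximum at $(-\frac12t^{-20},-\frac12t^{-9})$ and a local minimum at $(-2t^{-24},-2t^{-13})$.
\end{example}

When the equations of a system can be chosen independently, products of linear forms or unimodular triangulations give systems with only real solutions \cite{MM,Stu94}, and polyhedral homotopies give start systems \cite{HS}. The Lagrange equations share their coefficients, and these constructions do not preserve that dependence. Lindberg, Monin and Rose proved that the BKK bound is nevertheless attained over $\C$ for many Lagrange systems \cite{LMRdeg}. They gave explicit start systems for a linear objective and one constraint whose Newton polytope is a simplex with vertices on the axes \cite{LMRhom}. Over $\R$, Kozhasov \cite{Koz} constructed forms of every degree with the maximal number of critical points on the sphere.

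Our method is Viro's patchworking \cite{Viro}, applied to the Lagrangian. The idea of patchworking critical points is due to Shustin \cite{Shu}; see also \cite{IS,Dem}. A simplex whose facet hyperplanes miss the origin contributes critical points, and their index can be read from the position of the origin. Such simplices need not account for all critical points: if the unit square is cut along the diagonal through the origin, there are none, although $N=1$. The triangulation we use is an iterated chimney triangulation in the sense of \cite{HPPS}, and we handle it by quadratic exchanges as in \cite[Chapter 14]{Stu96}. The new point is that it loses no critical point, even when objective and constraints have different multi-degrees.

Section \ref{sec:equations} constructs the cells of this triangulation and writes the Lagrange equations in coordinates adapted to a cell. Section \ref{sec:counting} matches cells with critical points and arrives at the main result, Theorem \ref{thm:main}. Section \ref{sec:homotopy} turns the construction into a homotopy, and shows that total reality fails for general Newton polytopes.

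\section{Equations in cell coordinates}\label{sec:equations}

Let $V\subset\C^n$ be the zero set of $f_1,\dots,f_m$. We call $x\in V$ \emph{critical} if $\nabla f_0,\dots,\nabla f_m$ are linearly dependent at $x$. It is \emph{nondegenerate} if it extends to a nonsingular solution of
\begin{equation}\label{eq:lagrange}
\nabla\cL=0,\qquad \cL=f_0+\lambda_1f_1+\dots+\lambda_mf_m .
\end{equation}
Because we allow zero degrees in the constraints, we first check that \eqref{eq:N} is still the right number.

\begin{proposition}\label{prop:upper}
For a generic complex instance, \eqref{eq:lagrange} has $N$ solutions counted with multiplicity. For every instance it has at most $N$ isolated solutions.
\end{proposition}

\begin{proof}
Let $\Pi\subset\R_{\ge0}^s$ be a lattice polytope containing $0$ and all unit vectors. By Kouchnirenko's theorem \cite{Kou}, a generic polynomial with Newton polytope $\Pi$ has
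\[
\sum_{I\subset\{1,\dots,s\}}(-1)^{s-|I|}\,|I|!\operatorname{vol}_{|I|}(\Pi\cap\R^I)
\]
critical points in $\C^s$, counted with multiplicity. This applies to $\cL$. A set $I$ consists of the multipliers indexed by some $J\subset\{1,\dots,m\}$ and of $n_i'$ variables from each group. The section $\Pi\cap\R^I$ is a Cayley polytope of products of simplices, one for each $j\in J\cup\{0\}$. Its normalized volume is the sum of all their normalized mixed volumes \cite[\S6]{DK}. These are multihomogeneous B\'ezout numbers, so the sum is $[Y^{n'}]\prod_{j\in J\cup\{0\}}(1-D_j)^{-1}$. The signed sum over the sets of variables produces the factor $\prod_i(1-Y_i)^{n_i}$. The signed sum over $J$ produces the factors $(1-D_j)^{-1}-1$. This gives \eqref{eq:N}. The second claim follows because isolated solutions of a square system persist under small perturbations.
\end{proof}

We now give the objective a multiplier too. Put $z=(\lambda_0,\dots,\lambda_m,x)$ and write $(j;\alpha)\in\Z^{m+1+n}$ for the exponent vector of $\lambda_jx^\alpha$. Let $A$ be the set of those that occur in \eqref{eq:instance}. Then $\rho$ is the restriction of a linear form, and it orders $A$ lexicographically, with $j$ read first. We abbreviate
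\[
o=(0;0),\qquad w=\rho^2,\qquad R=(d+1)^n\ge2,\qquad M=|A|\le(m+1)R\le R^2 .
\]
Let $t$ and the coefficients $c_a$ be nonzero. The polynomial $F=\sum_j\lambda_jf_j$ is the sum of the terms $T_a=c_at^{w(a)}z^a$, and
\begin{equation}\label{eq:moment}
\sum_{a\in A}T_a\,a=\Big(\lambda_0f_0,\dots,\lambda_mf_m,\ x_1\frac{\partial F}{\partial x_1},\dots,x_n\frac{\partial F}{\partial x_n}\Big).
\end{equation}
Hence every solution $z\in(\C^*)^{m+1+n}$ of
\begin{equation}\label{eq:star}
\sum_{a\in A}T_a\,a=o
\end{equation}
gives a critical point $x$ with $f_0(x)=1/\lambda_0$.

The cells are built one variable at a time. A \emph{node of depth $r$} is a truncation $v=(j;\alpha_1,\dots,\alpha_r)\in\Z^{m+1+r}$ of an element of $A$. Nodes of equal depth are ordered lexicographically. The \emph{capacity} of $v$ in the group $X_i$ is the degree it has not yet used,
\[
\cp_i(v)=d_{j,i}-\sum_{q\le r,\ x_q\in X_i}\alpha_q .
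\]
At depth $r<n$ the \emph{current group} is the one containing $x_{r+1}$, and for it we drop the index $i$.

We define increasing \emph{lists} of nodes recursively. The only list of depth $0$ consists of all $m+1$ nodes of depth $0$. A \emph{choice} for a list $v_1<\dots<v_{m+1+r}$ of depth $r<n$ is a pair of integers $(l,h)$ with $0\le h<\cp(v_l)$. It produces the list
\begin{equation}\label{eq:split}
(v_1,\cp(v_1)),\dots,(v_{l-1},\cp(v_{l-1})),\quad(v_l,h),\ (v_l,h+1),\quad(v_{l+1},0),\dots,(v_{m+1+r},0)
\end{equation}
of depth $r+1$. A \emph{cell} is a list of depth $n$. The list \eqref{eq:split} determines its predecessor and the choice, so cells correspond bijectively to sequences of $n$ choices.

\begin{lemma}\label{lem:basis}
Every list of depth $r$ is a basis of $\Z^{m+1+r}$. The coordinates of any node of depth $r$ in this basis sum to $1$, and the positive ones sum to at most $(d+1)^r$.
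\end{lemma}

\begin{proof}
This is clear for $r=0$. Suppose that $\gamma\in\Z^{m+1+r}$ has coordinates $\beta_s$, and let $e\in\Z$. To express $(\gamma,e)$ by the vectors \eqref{eq:split}, keep $\beta_s$ for $s\ne l$ and replace $\beta_l$ by the pair
\begin{equation}\label{eq:update}
(\beta_l+\delta,\,-\delta),\qquad\delta=\sum_{s<l}\beta_s\cp(v_s)+h\beta_l-e .
\end{equation}
So \eqref{eq:split} spans the lattice and is a basis, and the coordinate sum is unchanged. Let $(\gamma,e)$ be a node and let the positive $\beta_s$ sum to $p$. The negative ones sum to $1-p$, and the capacities, $h$ and $e$ lie in $[0,d]$. Thus $|\delta|\le dp$, and the new positive coordinates sum to at most $p+|\delta|\le(d+1)p$.
\end{proof}

The capacity is a linear form with the positive value $d_{0,i}$ at the truncation of $o$. By the lemma, every list of depth less than $n$ therefore has a node of positive capacity. If $v_l$ is the first such node, we call $(l,0)$ the \emph{first choice}.

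Call a pair $a<b$ in $A$ \emph{loose} if $a+b=a'+b'$ for some $a',b'\in A$ with $a<a'<b$. In that case
\begin{equation}\label{eq:drop}
w(a)+w(b)-w(a')-w(b')=2\big(\rho(a')-\rho(a)\big)\big(\rho(b)-\rho(a')\big)\ge2 .
\end{equation}

\begin{lemma}\label{lem:loose}
\textup{(a)} A subset of $A$ without loose pairs is contained in a cell.

\textup{(b)} Two finite multisets with the same sum, each supported on some cell, are equal.
\end{lemma}

\begin{proof}
(a) Let $S$ be such a set. Fix $r<n$ and put $q=r+1$. For $a\in A$ let $\bar a$ be its truncation to depth $r$ and $a_q$ its exponent of $x_q$. We claim that for $a,b\in S$:
\begin{enumerate}
\item[(i)] if $\bar a<\bar b$, then $a_q=\cp(\bar a)$ or $b_q=0$;
\item[(ii)] if $\bar a=\bar b$, then $b_q\le a_q+1$.
\end{enumerate}
If either statement fails, then $a_q<\cp(\bar a)$ and $b_q>0$. Let $e_q$ be the exponent vector of $x_q$. If $a+e_q\in A$, put $\eta=e_q$. Otherwise $a$ has full degree in the current group, so $a_{q'}>0$ for some $q'>q$ in that group, and we put $\eta=e_q-e_{q'}$. In both cases $a+\eta$ and $b-\eta$ lie in $A$, and $a<a+\eta<b$. So the pair is loose, a contradiction.

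Suppose now that the truncations of $S$ to depth $r$ lie in a list. We find a choice such that \eqref{eq:split} contains the truncations to depth $r+1$. If $a_q=0$ for all $a\in S$, the first choice works. Otherwise let $b$ be the largest element of $S$ with $b_q>0$, and take $v_l=\bar b$ and $h=b_q-1$. Let $a\in S$. If $\bar a<v_l$, then $a_q=\cp(\bar a)$ by (i). If $\bar a=v_l$, then $a_q\in\{h,h+1\}$ by (ii) and the maximality of $b$. If $\bar a>v_l$, then $a_q=0$. Induction on $r$ proves (a).

(b) We prove the statement for lists of every depth; depth $0$ is clear. A multiset supported on \eqref{eq:split} truncates to a multiset that is, by induction, determined by the sum. The last coordinates are then determined by their total. Indeed, by \eqref{eq:split} they arise by handing out this total one unit at a time, filling the nodes to capacity in increasing order and spreading the units as evenly as possible over the copies of each node.
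\end{proof}

Fix a cell $\sigma$. For $\gamma\in A$ let $\beta(\gamma)\in\Z^\sigma$ be its coordinate vector, let $p(\gamma)$ be the sum of the positive coordinates, and put
\[
g(\gamma)=w(\gamma)-\sum_{v\in\sigma}\beta_v(\gamma)\,w(v),\qquad u=\beta(o).
\]

\begin{lemma}\label{lem:gap}
For $\gamma\in A\setminus\sigma$ we have $g(\gamma)\ge p(\gamma)\ge2$.
\end{lemma}

\begin{proof}
If $p(\gamma)=1$, then $\beta(\gamma)$ is a unit vector and $\gamma\in\sigma$. So $p(\gamma)\ge2$. Split $\beta(\gamma)$ into positive and negative parts:
\[
\gamma+\sum_v\beta_v^-\,v=\sum_v\beta_v^+\,v .
\]
The two sides are the sums of two disjoint multisets of size $p(\gamma)$. In the left one, replace loose pairs $a,b$ by $a',b'$ as long as possible. By \eqref{eq:drop} each step lowers the total of $w$ by at least $2$, so the process stops. By Lemma \ref{lem:loose} it stops at the right multiset. All $p(\gamma)$ original elements have been removed, which takes at least $p(\gamma)/2$ steps. The total decrease is $g(\gamma)$.
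\end{proof}

Since $\sigma$ is a lattice basis, the terms $y_v=T_v$ for $v\in\sigma$ are coordinates on the torus. The inverse change of coordinates is
\begin{equation}\label{eq:back}
z^a=\prod_{v\in\sigma}\Big(\frac{y_v}{c_vt^{w(v)}}\Big)^{\beta_v(a)}\qquad(a\in A).
\end{equation}
This gives all $\lambda_j$ and $\lambda_0x_r$, and hence $x$. In the new coordinates, and in the basis $\sigma$, equation \eqref{eq:star} reads
\begin{equation}\label{eq:fixed}
y=u-E(y),\qquad E(y)=\sum_{\gamma\in A\setminus\sigma}T_\gamma\,\beta(\gamma),\qquad
T_\gamma=c_\gamma\,t^{g(\gamma)}\prod_{v\in\sigma}(y_v/c_v)^{\beta_v(\gamma)} .
\end{equation}
By Lemma \ref{lem:gap} it reduces to $y=u$ at $t=0$. We call $\sigma$ \emph{good} if this point lies in the torus, that is, if no entry of $u$ is zero.

\section{Counting real critical points}\label{sec:counting}

In this section $c_a=\pm1$ for all $a$, and $0<t\le\frac14R^{-4}$. We begin by ruling out singular points of $V$ and critical loci of positive dimension.

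\begin{proposition}\label{prop:finite}
The gradients of $f_1,\dots,f_m$ are linearly independent at every point of $V$, and there are at most $N$ critical points.
\end{proposition}

\begin{proof}
Let $x\in V$ and $\lambda\ne0$ satisfy $\sum_{j=0}^m\lambda_j\nabla f_j(x)=0$. By \eqref{eq:moment} we have $\sum T_aa=\kappa o$ with $\kappa=\lambda_0f_0(x)$. Each $f_j$ has a nonzero constant term, so we can scale $\lambda$ to get $\max|T_a|=1$. For a loose pair, \eqref{eq:drop} gives $|T_aT_b|\le t^2|T_{a'}T_{b'}|\le t^2$. Hence $\{a:|T_a|>t\}$ has no loose pair and lies in a cell $\sigma$. Taking coordinates in $\sigma$ and using Lemma \ref{lem:basis}, we get
\[
|T_v-\kappa u_v|\le MRt\le\frac1{4R}\qquad(v\in\sigma).
\]
Some $v\in\sigma$ has $|T_v|=1$, and $|u_v|\le R$, so $|\kappa|\ge\frac3{4R}$. In particular $\lambda_0\ne0$, which proves the first claim.

It also follows that $\frac1{2R}\le|T_v|\le1$ whenever $u_v\ne0$. Now $\lambda_0=z^o=\prod_{u_v\ne0}(z^v)^{u_v}$, and there are finitely many cells. So $|\lambda_0|$ is bounded below by a positive constant independent of $x$. Each $\lambda_0x_r$ is a monomial of $F$ and is therefore bounded above. Thus the critical points form a bounded subvariety of $\C^n$, which must be finite. Each of them extends to exactly one solution of \eqref{eq:lagrange}, and Proposition \ref{prop:upper} applies.
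\end{proof}

To count good cells we follow the signs of $u$ through the construction. For a list of any depth, let $u$ be the coordinate vector of the truncation of $o$. At depth $0$ it is $(1,0,\dots,0)$. A choice $(l,h)$ replaces $u_l$ by the pair \eqref{eq:update}, with $e=0$.

\begin{lemma}\label{lem:signs}
For the first choice, $u_l$ is positive and is replaced by $(u_l,0)$. For every other choice, $u_l$ is replaced by a positive entry followed by a negative entry.
\end{lemma}

\begin{proof}
Consider the partial sums $S_l^{(i)}=\sum_{s\le l}u_s\cp_i(v_s)$. We show by induction on the depth that, for the current group and all later groups,
\begin{equation}\label{eq:invariant}
S_l^{(i)}>0\quad\text{unless}\quad\cp_i(v_1)=\dots=\cp_i(v_l)=0 .
\end{equation}
At depth $0$ all these sums equal $d_{0,i}>0$.

Assume \eqref{eq:invariant} and make a choice $(l,h)$. Write $S_l$ for the sums of the current group, with $S_0=0$, and put $b=\cp(v_l)>h$. Then $S_{l-1}\ge0$, $S_l>0$ and $u_l=(S_l-S_{l-1})/b$. Therefore
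\[
\delta=\Big(1-\frac hb\Big)S_{l-1}+\frac hb\,S_l\ge0,\qquad
u_l+\delta=\Big(1-\frac{h+1}b\Big)S_{l-1}+\frac{h+1}b\,S_l>0 .
\]
Moreover $\delta=0$ exactly when $h=0$ and $S_{l-1}=0$, that is, for the first choice. This is the assertion of the lemma for this step.

It remains to check \eqref{eq:invariant} for the new list. In the group just used, its first $l-1$ nodes have capacity zero. The next two partial sums are $(u_l+\delta)(b-h)>0$ and
\[
(u_l+\delta)(b-h)-\delta(b-h-1)=S_l>0,
\]
and the remaining ones are the positive numbers $S_{l+1},S_{l+2},\dots$. In a later group $X_i$ we have $\cp_i(v_1)=d_{0,i}>0$, so all old partial sums are positive. The only new value is $S_l^{(i)}+\delta\cp_i(v_l)$, which is positive too.
\end{proof}

\begin{lemma}\label{lem:count}
There are exactly $N$ good cells.
\end{lemma}

\begin{proof}
Take a list of depth $r$, and let $n_i'$ be the number of variables of $X_i$ among $x_{r+1},\dots,x_n$. For a node $v$ put $C_v=\sum_i\cp_i(v)Y_i$. Define
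\begin{equation}\label{eq:Phi}
P=\prod_{u_v\ne0}\frac1{1-C_v}\ \prod_{u_v=0}\Big(\frac1{1-C_v}-1\Big),\qquad
\Phi=[Y^{n'}]\ P\prod_i(1-Y_i)^{n_i'},
\end{equation}
where $v$ runs over the list. At depth $0$ we have $\Phi=N$. At depth $n$ we have $\Phi=1$ for a good cell and $\Phi=0$ otherwise. So it suffices to prove $\Phi=\sum\Phi_{l,h}$, where the subscript refers to the list produced by the choice $(l,h)$.

Let $X_i$ be the current group. We pass from $P$ to $P|_{Y_i=0}$ by lowering the coefficient of $Y_i$ to zero one unit at a time, first in $C_{v_1}$, then in $C_{v_2}$, and so on. The steps are indexed by the choices. In step $(l,h)$ the factor of $v=v_l$ decreases by
\[
\frac1{1-C_v+hY_i}-\frac1{1-C_v+(h+1)Y_i}=\frac{Y_i}{(1-C_{(v,h)})(1-C_{(v,h+1)})},
\]
while the other factors agree with those of $P_{l,h}$. By Lemma \ref{lem:signs}, the product thus decreases by $Y_iP_{l,h}$ for every choice but the first. For the first choice, the node $(v,1)$ has $u$-entry zero, and the factors of the other nodes multiply to $P$. So the decrease is $Y_i(P_{l,0}+P)$. Summing over all steps gives
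\[
(1-Y_i)P=P|_{Y_i=0}+Y_i\sum_{(l,h)}P_{l,h}.
\]
Multiply by $(1-Y_i)^{n_i'-1}\prod_{s\ne i}(1-Y_s)^{n_s'}$ and take the coefficient of $Y^{n'}$. The first term on the right has degree less than $n_i'$ in $Y_i$ and contributes nothing. What remains is $\Phi=\sum\Phi_{l,h}$.
\end{proof}

\begin{lemma}\label{lem:contraction}
Let $\sigma$ be a good cell and $Q=\{y\in\R^\sigma:\|y-u\|_\infty\le\frac12\}$. The map $y\mapsto u-E(y)$ sends $Q$ to itself and has Lipschitz constant at most $\frac12$. Its fixed point gives a real nondegenerate critical point, at which $|f_0|$ has Morse index $\#\{v:u_v<0\}-m$ on $V\cap\R^n$.
\end{lemma}

\begin{proof}
On $Q$ we have $\frac12\le|y_v|\le\frac32R$. Put $\theta=3Rt\le\frac1{4R}\le\frac18$. For $\gamma\notin\sigma$ and $p=p(\gamma)$, Lemma \ref{lem:gap} gives
\begin{equation}\label{eq:small}
|T_\gamma|\le t^p\big(\tfrac32R\big)^p\,2^{p-1}=\tfrac12\theta^p .
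\end{equation}
Since $p^2\theta^p\le4\theta^2$ for $p\ge2$, we obtain $\sum_{\gamma\notin\sigma}p(\gamma)^2|T_\gamma|\le2M\theta^2\le\frac18$. We also have $\|\beta(\gamma)\|_\infty\le p(\gamma)$ and $\|\beta(\gamma)\|_1\le2p(\gamma)$. Hence $\|E(y)\|_\infty\le\frac18$, and the symmetric matrix
\[
G=\sum_{\gamma\notin\sigma}T_\gamma\,\beta(\gamma)\beta(\gamma)^{\mathsf T}
\]
has absolute row sums at most $\frac14$. The Jacobian of $E$ is $G\operatorname{diag}(y)^{-1}$, so its absolute row sums are at most $\frac12$. This proves the first claim. By \eqref{eq:back}, the fixed point gives a real solution $z$ of \eqref{eq:star}.

At $z$ consider the quadratic form $H(\xi)=\sum_aT_a\langle a,\xi\rangle^2$. In the basis dual to $\sigma$ its matrix is $\operatorname{diag}(y)+G$. The eigenvalues of $G$ have absolute value at most $\frac14$. So $H$ is nondegenerate and has $\nu=\#\{v:u_v<0\}$ negative eigenvalues.

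Let $\xi^0$ have entry $1$ in the $\lambda$-coordinates and $0$ elsewhere, so that $\langle a,\xi^0\rangle=1$ on $A$. By \eqref{eq:star}, $H(\xi^0)=1$ and the $H$-orthogonal complement of $\xi^0$ is $\{\langle o,\xi\rangle=0\}$. On this hyperplane, $H$ is the Hessian of $F$ in the logarithms of $|\lambda_1|,\dots,|\lambda_m|,|x_1|,\dots,|x_n|$, with $\lambda_0$ fixed. As the corresponding gradient vanishes, the ordinary Hessian of $\lambda_0\cL$ is nondegenerate with $\nu$ negative eigenvalues as well. The index of a nondegenerate bordered Hessian exceeds the index on the tangent space of $V$ by $m$. So $\lambda_0f_0$ has index $\nu-m$ on $V\cap\R^n$. Finally, $\lambda_0=1/f_0(x)$.
\end{proof}

We can now describe all critical points of the instance.

\begin{theorem}\label{thm:main}
Let $0\le m\le n$, let the objective have positive multi-degree, and let the multi-degrees of the constraints be arbitrary. For all signs $c_a=\pm1$ and all $0<t\le\frac14(d+1)^{-4n}$, the instance \eqref{eq:instance} has the following properties.
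\begin{enumerate}
\item[(a)] It has exactly $N$ complex critical points. All are real and nondegenerate.
\item[(b)] They correspond bijectively to the good cells. The point of a good cell is obtained by \eqref{eq:back} from the limit $y$ of the iteration $y^{(0)}=u$, $y^{(s+1)}=u-E(y^{(s)})$, and $\|y^{(s)}-y\|_\infty\le2^{-s-1}$.
\item[(c)] At this point $f_0$ has the sign of $\prod_v(c_vu_v)^{u_v}$, and $|f_0|$ has Morse index $\#\{v:u_v<0\}-m$ on $V\cap\R^n$.
\end{enumerate}
In particular, $N$ is the maximal number of real nondegenerate critical points of problem \eqref{eq:problem}.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:contraction}, each good cell $\sigma$ gives a real solution $z$ of \eqref{eq:star} and a nondegenerate critical point $x$. The point $x$ determines $z$, because $\lambda_0=1/f_0(x)$ and the gradients of the constraints are independent. In turn $z$ determines the cell, because $\sigma=\{a:|T_a|\ge\frac12\}$ by \eqref{eq:small}. Lemma \ref{lem:count} therefore gives $N$ distinct critical points, and by Proposition \ref{prop:finite} there are no others. The error bound and the index come from Lemma \ref{lem:contraction}. The sign of $f_0(x)$ is that of $\lambda_0=z^o$, which is given by \eqref{eq:back}. The last statement follows from Proposition \ref{prop:upper}.
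\end{proof}

The proofs use only that $d$ bounds the degrees and that $\rho$ is an integral linear form inducing the lexicographic order. Hence the theorem remains true when any set of constraints is deleted from \eqref{eq:instance}. A single instance attains the bound \eqref{eq:N} over $\R$ for all $2^m$ subproblems at once.

\begin{example}
In Example \ref{ex:small} there are six cells. We list each by the values of $\rho$ on it.
\[
\begin{array}{c|c@{\qquad\quad}c|c}
\rho(\sigma)&u&\rho(\sigma)&u\\\hline
0,1,2,4&(1,0,0,0)&2,3,4,6&(1,0,1,-1)\\
1,2,3,4&(1,1,-1,0)&3,4,5,6&(1,2,-1,-1)\\
1,3,4,5&(1,0,1,-1)&3,5,6,7&(1,1,1,-2)
\end{array}
\]
Two are good. For the first of these, $y=u$ means $t^9\lambda_0x_1x_2=1$, $t^{16}\lambda_1=2$ and $t^{25}\lambda_1x_2=t^{36}\lambda_1x_1=-1$. This gives the local maximum of Example \ref{ex:small}.

Now take the format of \cite[Example 4.1]{Rose}: two groups of two variables, an objective of bidegree $(1,1)$ and two constraints of bidegree $(2,2)$. The theorem applies for $t\le\frac14\,3^{-16}$. With $t=10^{-9}$ and any signs, all $208$ critical points of \eqref{eq:instance} are real.
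\end{example}

\begin{example}
Let all $n_i$ and all $d_{j,i}$ equal $1$. Every node has capacity $1$ in the current group, so a choice is simply a node. Label the nodes after the first by $1,\dots,m+r$, and record a permutation $\pi$ of the labels, starting from the identity on $\{1,\dots,m\}$. In each step the node $(v_l,1)$ receives the new label. For the first choice, make this label a fixed point. For the choice of the node labelled $s$, insert it directly after $s$ in its cycle. By Lemma \ref{lem:signs}, the entry of $u$ at the label $s$ always has the sign of $\pi(s)-s$.

The critical points thus correspond to the derangements of $\{1,\dots,m+n\}$ in which $1,\dots,m$ lie in different cycles. The index of $|f_0|$ is $\#\{s:\pi(s)<s\}-m$. For $m=1$ this explains by a bijection the derangement number found in \cite[Theorem 6.1]{LMRhom}.
\end{example}

\section{Homotopy continuation}\label{sec:homotopy}

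Now let $c\in(\C^*)^A$ be the coefficient vector of an instance that we want to solve. Formula \eqref{eq:instance} is a path of instances with the same multi-degrees, and it ends in the given one at $t=1$. In cell coordinates its solutions start at the integer vectors $u$, which do not depend on $c$.

\begin{corollary}\label{cor:homotopy}
Fix multi-degrees as in Theorem \ref{thm:main}. For all $c$ outside a set of measure zero and every good cell, the solution $y=u$ of \eqref{eq:fixed} at $t=0$ continues to a path of nonsingular solutions in the torus for $0\le t\le1$. The $N$ endpoints give every solution of \eqref{eq:lagrange} exactly once.
\end{corollary}

\begin{proof}
For the instance of Theorem \ref{thm:main}, equation \eqref{eq:star} has $N$ nonsingular solutions in the torus. This property is constructible and holds on a Euclidean neighborhood, so it holds generically. Distinct torus solutions of \eqref{eq:star} give distinct solutions of \eqref{eq:lagrange}. By Proposition \ref{prop:upper} there is thus a proper subvariety $\Sigma\subset\C^A$ outside of which \eqref{eq:star} has exactly $N$ torus solutions, all nonsingular, and these give all solutions of \eqref{eq:lagrange}.

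The vectors $c$ with $(c_at^{w(a)})_a\in\Sigma$ for some $t\in(0,1]$ form a semialgebraic set of real dimension at most $2M-1$. For every other $c$, the solutions over $(0,1]$ form $N$ disjoint paths. At $t=0$ the Jacobian of $y+E(y)$ is the identity, so each good cell $\sigma$ gives the germ of one of these paths. Along it, $T_a$ has a nonzero limit as $t\to0$ exactly when $a\in\sigma$. Different cells therefore give different paths, and Lemma \ref{lem:count} finishes the proof.
\end{proof}

No search for mixed cells is needed, and a path can be set up without listing the others.

\begin{proposition}
Order the good cells lexicographically by their sequences of choices. Given $1\le\ell\le N$, the $\ell$-th good cell and the integers $u_v$, $\beta_v(\gamma)$ and $g(\gamma)$ can be computed in time polynomial in the number $M$ of coefficients.
\end{proposition}

\begin{proof}
By the proof of Lemma \ref{lem:count}, the number of good cells descending from a list is the number $\Phi$ in \eqref{eq:Phi}. So we reach the $\ell$-th good cell in $n$ steps, evaluating $\Phi$ for at most $(m+n)d$ choices in each. An evaluation multiplies truncated power series with at most $\prod_i(n_i+1)\le M$ coefficients, each of polynomial bit size. Also $m,n,d\le M$. The coordinates are then computed by \eqref{eq:update}, and they have $O(n\log(d+1))$ bits by Lemma \ref{lem:basis}. The numbers $g(\gamma)$ follow from their definition.
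\end{proof}

\subsection*{Outlook}
The complex count extends from multi-degrees to Newton polytopes \cite{Kou,LMRdeg}. The reality statement does not, even when all lattice points are used. For $e\ge2$, the polynomial
\[
f_0=c_0+c_1x_1+c_2x_2+c_3x_3+c_4x_1x_2x_3^e,\qquad c_i\in\R\setminus\{0\},
\]
involves every lattice point of its Newton polytope, as one sees by projecting onto the unit square in the first two exponents. Its critical points correspond to the roots of $c_3c_4x_3^{e+1}=-e\,c_1c_2$. There are $e+1$ of them, and at most two are real. It remains open which Newton polytopes allow all critical points to be real.

The exponents in \eqref{eq:instance} have few digits, but their values grow exponentially with $n$, and we have not tested the homotopy numerically. The proofs work for any integer weight $w$ such that every loose pair can be exchanged for a pair with the same sum and with total weight smaller by at least $2$. We do not know whether such a weight can always be chosen polynomially bounded in $M$.

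\end{document}
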